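# THE SIZE OF THE GAP BETWEEN KUHN-TUCKER AND BORWEIN PROPER EFFICIENCY IN CONVEX VECTOR OPTIMISATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiménez and Novo showed that a Kuhn-Tucker proper solution need not be locally proper in the Borwein sense. We measure this failure by the Hausdorff dimension of the set of objective values at which it occurs. For Pareto minimisation of $p\ge3$ differentiable convex functions over a closed convex subset of $\mathbb R^n$, $n\ge3$, the largest possible dimension is $\min\{n-3,(n+p-5)/2,p-1\}$. For linear objectives and $n>p\ge 3$, we also find the largest dimension when we count only solutions at which a weighted sum of the objectives grows with order $m\ge2$. This number can be irrational: it is $5/2-\sqrt2$ for $n=5$, $p=3$ and $m=4$.

## 1. Introduction

When several objectives are minimised together, some efficient solutions involve unbounded trade-offs. Notions of proper efficiency are designed to discard them. The notion of Kuhn and Tucker [14] is tested on directions in the decision space, while those of Geoffrion [9] and Borwein [4] refer to the objective values. The first test is easier to apply, so one wants to know how often it accepts a solution that the others reject.

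For differentiable convex problems, with the Kuhn-Tucker test applied to finitely many linearised constraints, this never happens [9]. Ishizuka and Tuan [11] formulated the test with the tangent cone of an arbitrary feasible set. Jiménez and Novo proved that every local Borwein proper solution passes it [13, Proposition 4.10]. They also found a linear objective on a circular cone whose vertex passes the test without being Borwein proper [13, Example 4.11]. Strict efficiency of order 1, in the sense of [12], rules this out [13, Corollary 4.8].

Behind their example is a closed convex cone with a nonclosed linear image. This phenomenon has been studied for a fixed cone by Pataki [16] and by Borwein and Moors [5]. Here the objective is fixed, and the cone runs through the tangent cones of the feasible set. With $p$ objectives and $n$ variables, classical facts give two bounds on the dimension of the exceptional values. One is $p-1$, which bounds the whole Pareto front. The other is $n-3$, which comes from the theorem of Anderson and Klee [1] on singular points of convex sets. The simplicial structure of smooth strongly convex problems [10] might suggest the bound $p-2$. We know of no earlier determination of the true value.

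We prove that, for $n,p\ge3$, closed convex feasible sets and differentiable convex objectives, the largest dimension is
$$\min\Big\{n-3,\ \frac{n+p-5}{2},\ p-1\Big\}.$$
We then ask what remains of [13, Corollary 4.8] at higher orders. Suppose that the objective is linear, $p\ge3$ and $j=n-p-1\ge0$. Count only solutions that are strict minimisers of order $m\ge2$ of a weighted sum. The largest dimension is then $p-2+\Phi(j,2/m)$, where $\Phi(0,\beta)=0$ and, for $j\ge1$ and $0\le\beta\le1$,
$$\Phi(j,\beta)=ja\Big(1-\frac{\beta}{1-a}\Big),\qquad a=\min\Big\{\frac12,\ \frac1j,\ 1-\sqrt\beta\Big\}.\tag{1.1}$$
Both maxima are attained by linear objectives on compact convex sets.

Section 2 fixes the notation. Section 3 contains the first bound and all the examples. Section 4 proves the second bound, together with upper and lower estimates, which do not match, for strict efficiency in the sense of [12].

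## 2. Preliminaries

Throughout, $p\ge2$, $D=\mathbb R^p_+$, the set $S\subset\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R^p$ has differentiable convex components. The problem is to minimise $f$ over $S$ in the order given by $D$. By convexity, local efficient solutions are efficient.

The contingent cone to a set $Y$ at $y$ is denoted by $T(Y,y)$. For $x\in S$ put
$$T_x=T(S,x)=\operatorname{cl}\operatorname{cone}(S-x),\qquad L_x=T_x\cap(-T_x).$$
The normal cone $N_x$ is the negative polar of $T_x$. Its linear span is $L_x^\perp$.

We write $\dim_H$ for Hausdorff dimension, $\mathbb B$ for the closed Euclidean unit ball and $e_i$ for the coordinate vectors. Given two points $x,x'$, the symbol $\Delta g$ means $g(x')-g(x)$. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of the points and scales concerned.

The next notions are those of [13, Definitions 4.1 and 4.9].

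DEFINITION 2.1. Let $x$ be a local efficient solution.

(1) We write $x\in\mathrm{Bor}_2(f,S)$ if $T(f(S\cap U),f(x))\cap(-D)=\{0\}$ for some neighbourhood $U$ of $x$.

(2) We write $x\in\mathrm{KT}(f,S)$ if $\nabla f(x)(T_x)\cap(-D)=\{0\}$.

The *gap* of the problem is $G=\mathrm{KT}(f,S)\setminus\mathrm{Bor}_2(f,S)$.

In our setting the two types of local Borwein solution coincide [13, Proposition 4.2], so the choice of type 2 is immaterial.

LEMMA 2.2. *Let $x\in G$ and $A=\nabla f(x)$. There is $\bar y\in D\setminus\{0\}$ with $-\bar y\in\operatorname{cl}A(T_x)\setminus A(T_x)$. Moreover,*
$$\dim L_x\le n-3,\qquad \dim A(L_x)\le p-2,\qquad \ker A\not\subset L_x.$$

PROOF. Let $K=\operatorname{cl}A(T_x)$. Convexity gives $f(S)-f(x)\subset K+D$. If $K\cap(-D)=\{0\}$, then $K+D$ is closed [17, Corollary 9.1.3] and meets $-D$ only at $0$. This would give $x\in\mathrm{Bor}_2(f,S)$. Hence $K$ contains some $-\bar y\in-D\setminus\{0\}$, and $-\bar y\notin A(T_x)$ because $x\in\mathrm{KT}(f,S)$.

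If any of the other assertions failed, $A(T_x)$ would be closed. Indeed, if $\dim L_x\ge n-2$, then $T_x$ is polyhedral. If $\dim A(L_x)\ge p-1$, then $A(T_x)$ is a hyperplane, a closed half-space or $\mathbb R^p$. If $\ker A\subset L_x$, then $A(T_x)$ is the injective linear image of $T_x\cap(\ker A)^\perp$. ∎

## 3. Kuhn-Tucker solutions of convex problems

We first bound the dimension of $f(G)$ and then construct problems attaining the bound. By Lemma 2.2, $G$ is empty when $n\le2$.

The following proof combines Minty's parametrisation of a monotone relation [15] with a covering familiar from Sard's theorem [8, 3.4.3].

THEOREM 3.1. *If $n\ge3$, then $\dim_H f(G)\le\min\{n-3,(n+p-5)/2,p-1\}$.*

PROOF. Differences of efficient values avoid $\pm\operatorname{int}D$. Thus projection along $(1,\dots,1)$ is bi-Lipschitz on the efficient values, which gives the bound $p-1$.

Let $\hat S=\{(x,y):x\in S,\ y\in f(x)+D\}$ and $\hat x=(x,f(x))$. The tangent cone to $\hat S$ at $\hat x$ is $\{(v,w):v\in T_x,\ w\in\nabla f(x)v+D\}$. Its lineality space is
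$$\hat L_x=\{(v,\nabla f(x)v):v\in L_x\}.$$

For $x\in G$, put $\ell=\dim L_x$ and choose a set $J$ of $\ell$ coordinates which maps $\hat L_x$ isomorphically onto $\mathbb R^J$. The remaining coordinates then parametrise $\hat L_x^\perp$. We can therefore choose $\xi(x)$ in the relative interior of the normal cone to $\hat S$ at $\hat x$, with rational coordinates outside $J$. For some integer $C$ we have $|\hat x|,|\xi(x)|\le C$ and
$$\operatorname{dist}(v,\hat L_x)\le-C\langle\xi(x),v\rangle\qquad(v\in\hat S-\hat x),$$
$$|v|\le C\big(|v_J|+\operatorname{dist}(v,\hat L_x)\big)\qquad(v\in\mathbb R^{n+p}).$$

Divide $G$ into countably many classes on which $J$, $C$ and the rational coordinates are fixed. On one class put $z=\hat x_J$ and $\zeta=\xi(x)_J$. For two points $x,x'$ of the class, $\langle\xi(x'),\Delta\hat x\rangle\ge0$, and so
$$\operatorname{dist}(\Delta\hat x,\hat L_x)\le C\langle\Delta\xi,\Delta\hat x\rangle=C\langle\Delta\zeta,\Delta z\rangle.$$

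For $0<\delta<1$, split the class into $O(\delta^{-\ell})$ parts on which $z+\zeta$ varies by at most $\delta$. Since $\langle\Delta\zeta,\Delta z\rangle\ge0$, on each part we have $|\Delta z|\le\delta$ and $\langle\Delta\zeta,\Delta z\rangle\le\delta^2$. Consequently $|\Delta\hat x|\lesssim\delta$ and $\operatorname{dist}(\Delta\hat x,\hat L_x)\lesssim\delta^2$.

The image of the part under $f$ thus lies within $O(\delta^2)$ of a ball of radius $O(\delta)$ in $f(x)+\nabla f(x)(L_x)$. By Lemma 2.2, this affine space has dimension at most $r=\min\{\ell,p-2\}$. The image of the class is therefore covered by $O(\delta^{-\ell-r})$ balls of radius $\delta^2$, and has dimension at most $(\ell+r)/2$. Finally, $\ell\le n-3$. ∎

In the examples, $f$ is the projection onto the first $p$ coordinates, and $h$ denotes the $p$th coordinate. Membership of $G$ will be checked with the next lemma.

LEMMA 3.2. *Let $f$ be this projection, $x\in S$, $\lambda_1,\dots,\lambda_{p-1}>0$ and $\lambda_p=0$. Then $x\in G$ provided that the following conditions hold.*

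(a) *The point $x$ is the only minimiser of $\langle\lambda,f\rangle$ on $S$.*

(b) *There is a linear functional $B$ such that, for every $\kappa>0$, some $R>0$ satisfies*
$$\kappa|h(v)|\le B(v)+R\langle\lambda,f(v)\rangle\qquad(v\in S-x).$$

(c) *The vector $-e_p$ belongs to $\operatorname{cl}\operatorname{cone}(f(S)-f(x))$.*

PROOF. By (a), $x$ is efficient and $\langle\lambda,f\rangle\ge0$ on $T_x$. If $v\in T_x$ and $f(v)\in-D$, the first $p-1$ coordinates of $v$ must therefore vanish. The inequality in (b) extends to $T_x$, so $\kappa|h(v)|\le B(v)$ for every $\kappa$. Thus $f(v)=0$ and $x\in\mathrm{KT}(f,S)$.

By convexity and linearity, the cone in (c) is contained in $T(f(S\cap U),f(x))$ for every neighbourhood $U$ of $x$. Hence $x\notin\mathrm{Bor}_2(f,S)$. ∎

Put $d=p-2$. For $u\in[0,1]^d$, let
$$\varphi(u)=\sum_{i=1}^d(2-u_i)^2,\qquad\lambda(u)=(4-2u_1,\dots,4-2u_d,1,0).$$

EXAMPLE 3.3. This is a version of [13, Example 4.11] with parameters and quadratic growth. Let $S\subset\mathbb R^{p+1}$ consist of the points $(u,s,h,w)$ satisfying
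$$u\in[0,1]^d,\qquad0\le w\le1,\qquad\varphi(u)+w^2+h^2/w\le s\le4d+2.$$
Here $h^2/0$ means $0$ if $h=0$ and $+\infty$ otherwise. The set $S$ is compact and convex.

Take $x=(u,\varphi(u),0,0)$ and $x'=(u',s',h',w')\in S$. Then
$$\langle\lambda(u),\Delta f\rangle=|\Delta u|^2+s'-\varphi(u')\gtrsim|\Delta x|^2,$$
which gives (a). Condition (b) follows from $2\kappa|h'|\le w'+\kappa^2h'^2/w'$. The feasible points $(u,\varphi(u)+2t^4,-t^3,t^2)$, $t\downarrow0$, give (c). All these points $x$ therefore lie in $G$, and their values form a set of dimension $p-2$.

The next example goes beyond $p-2$. It combines a function with many critical values, in the tradition of Whitney [18] and Federer [8, 3.4.4], with a Hölder graph of large dimension, as in Besicovitch and Ursell [3].

EXAMPLE 3.4. Let $p\ge3$, $j\ge1$, $n=p+1+j$ and $0\le\beta<1$. We construct a compact convex set $S\subset\mathbb R^n$ and a subset $X_0\subset G$ such that
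$$\dim_Hf(X_0)\ge p-2+\Phi(j,\beta).\tag{3.1}$$
When $\beta>0$, each $x=(u,\dots)\in X_0$ will also satisfy
$$\langle\lambda(u),f(x')-f(x)\rangle\gtrsim|x'-x|^{2/\beta}\qquad(x'\in S).\tag{3.2}$$

*Construction.* For $s,q\ge1$ and a binary sequence $\chi$, put
$$c_{s,q}(\chi)=\sum_{l\ge1}\chi_l\,2^{-sl}l^{-q}.$$
The terms after the $l$th sum to at most $2^{-sl}(l+1)^{-q}$. Hence, after any word of length $l-1$, the values with next digit $0$ and those with next digit $1$ are separated by an interval of length at least $\frac12\,2^{-sl}l^{-q-1}$. Call this a separating interval of level $l$. If two sequences first differ at $l$, then
$$\tfrac12\,2^{-sl}l^{-q-1}\le|\Delta c_{s,q}|\le2\cdot2^{-sl}l^{-q}.\tag{3.3}$$

Take $a$ from (1.1). If $\beta>0$, set
$$\Lambda=\frac{1-a}{ja\beta},\qquad P(k)=k+\big\lfloor(\Lambda-1)(k-\sqrt k)\big\rfloor.$$
If $\beta=0$, set $\Lambda=\infty$ and $P(k)=k^2$. In both cases $\Lambda>1/(ja)\ge1$, the sequence $P$ is strictly increasing, and $P(k)/k\to\Lambda$.

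Given a binary sequence $\eta$, let $\chi_k=\eta_{P(k)}$. Split $\chi$ into the $j$ sequences $\chi^i_l=\chi_{(l-1)j+i}$, $1\le i\le j$, and define
$$u_1=c_{1,1}(\eta),\qquad h=c_{1/(ja),\,5}(\chi),\qquad z_i=c_{(1-a)/a,\,1}(\chi^i).$$
Let $M_l$ be the set of the $2^{l-1}$ midpoints of the separating intervals of level $l$ for $c_{(1-a)/a,1}$. The function
$$\psi(z)=\sum_{i=1}^j\sum_{l\ge1}2^{-l}l^{-2}\sum_{\mu\in M_l}|z_i-\mu|$$
is convex and Lipschitz on $\mathbb R^j$. Let $X$ be the compact set of points
$$x=(u,\varphi(u),h,\psi(z),z),\qquad\eta\in\{0,1\}^{\mathbb N},\quad u_2,\dots,u_d\in[0,1].$$
Put $S=\operatorname{co}X$, and let $X_0$ consist of the points for which $\chi$ has infinitely many digits $1$.

*Growth and condition* (a). Fix $x\in X_0$. For $x'\in X$,
$$\langle\lambda(u),\Delta f\rangle=|\Delta u|^2.\tag{3.4}$$
Since $u$ determines the point of $X$, condition (a) of Lemma 3.2 holds.

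Suppose that $\chi$ and $\chi'$ first differ at $k$. Then $\eta$ and $\eta'$ differ no later than $P(k)$, and (3.3) gives
$$|\Delta u_1|\ge\tfrac12\,2^{-P(k)}P(k)^{-2},\qquad|\Delta h|+|\Delta\psi|+|\Delta z|\lesssim2^{-(1-a)k/(ja)}.\tag{3.5}$$
If $\beta>0$, then $P(k)\le\Lambda k-(\Lambda-1)\sqrt k$. Thus $|\Delta u_1|\gtrsim2^{-\Lambda k}$, and $|\Delta x|\lesssim|\Delta u|^\beta$. The last estimate also holds when $\chi=\chi'$. With (3.4), it proves (3.2) on $X$. The convexity of $|\cdot-x|^{2/\beta}$ extends (3.2) to $S$.

*Condition* (b). Let $\zeta$ be the subgradient of $\psi$ at $z$ obtained by termwise differentiation. The expression $\Delta\psi-\langle\zeta,\Delta z\rangle$ is a linear functional $B$ of $\Delta x$. For $x'\in X$ it is a sum of nonnegative terms, one for each term of $\psi$.

If $\chi,\chi'$ first differ at $k=(l-1)j+i$, a separating interval of level $l$ lies between $z_i$ and $z_i'$. The term belonging to its midpoint $\mu$ gives
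$$B(\Delta x)\ge2^{-l}l^{-2}\cdot2|z_i'-\mu|\gtrsim2^{-k/(ja)}k^{-4}\gtrsim k|\Delta h|.$$
Hence $\kappa|\Delta h|\le B(\Delta x)$ once $k$ exceeds some $k_0(\kappa)$. For $k\le k_0(\kappa)$, (3.5) bounds $|\Delta u|$ away from zero, so $\kappa|\Delta h|\le R|\Delta u|^2$ for a suitable $R$. If $\chi=\chi'$, then $\Delta h=0$. This proves the inequality in (b) on $X-x$, and convexity extends it to $S-x$.

*Condition* (c). Change a single digit $\eta_{P(k)}=1$ to $0$. Then $\Delta h=-2^{-k/(ja)}k^{-5}$, while the other objectives change by $O(2^{-P(k)})=o(|\Delta h|)$. Since $k$ can be arbitrarily large, (c) holds. Thus $X_0\subset G$.

*Dimension.* Choose the digits of $\eta$ independently and fairly, and choose $u_2,\dots,u_d$ independently and uniformly. The distribution of $f(x)$ is carried by $f(X_0)$.

By (3.3), requiring $f(x)$ to lie in a given set of diameter $2^{-t}$ fixes the first $t-O(\log t)$ digits of $\eta$ and the first $jat-O(\log t)$ digits of $\chi$. At most $t/\Lambda+o(t)$ digits are counted twice. It also confines each of $u_2,\dots,u_d$ to an interval of length $2^{-t}$. The set therefore has measure at most
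$$2^{-(d+ja-1/\Lambda-o(1))t}.$$
As $ja-1/\Lambda=\Phi(j,\beta)$, the mass distribution principle [7, Section 4.1] proves (3.1).

COROLLARY 3.5. *For all $n,p\ge3$, equality holds in Theorem 3.1 for some linear objective on a compact convex set.*

PROOF. For $n\ge p+2$, use Example 3.4 with $\beta=0$, noting that $\Phi(j,0)=\min\{j/2,1\}$. For $3\le n\le p+1$, use Example 3.3 with $n-1$ objectives and append $p-n+1$ objectives equal to zero. Appending them does not change $G$. ∎

## 4. Strict solutions

We now count only the points of the gap which satisfy a growth condition. It turns out that Example 3.4 is extremal for every $\beta$.

DEFINITION 4.1. For real $m\ge2$, let $G_m$ be the set of $x\in G$ for which there are a unit vector $\lambda\in D$, a constant $\alpha>0$ and a neighbourhood $U$ of $x$ such that
$$\langle\lambda,f(x')-f(x)\rangle\ge\alpha|x'-x|^m\qquad(x'\in S\cap U).$$

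The next definition isolates the properties needed for the upper bound.

DEFINITION 4.2. A *$(d,j,\beta)$-system* is a set $X$ with bounded maps $h,\psi:X\to\mathbb R$, $z,\zeta:X\to\mathbb R^j$ and $\omega:X\to\mathbb R^{d+1}$ having the following properties. The set $\omega(X)$ can be covered by $O(\varepsilon^{-d})$ sets of diameter $\varepsilon$, for $0<\varepsilon\le1$. There is a constant $C$ such that, for all $x,x'\in X$,
$$\Delta\psi-\langle\zeta(x),\Delta z\rangle\ge|\Delta h|-C|\Delta\omega|,\tag{4.1}$$
$$|\Delta z|\le C|\Delta\omega|^\beta.\tag{4.2}$$

LEMMA 4.3. *Let $f$ be linear and surjective, and let $j=n-p-1\ge0$. Then $G_m$ is a countable union of $(p-2,j,2/m)$-systems, on each of which $f$ is a Lipschitz function of $(\omega,h)$.*

PROOF. Let $x\in G_m$, with $\lambda$ as in Definition 4.1 and $\bar y$ as in Lemma 2.2. Since $\lambda$ is nonnegative on $\operatorname{cl}f(T_x)$, we have $\lambda_i\bar y_i=0$ for all $i$. Since $\bar y\notin f(L_x)$, some index with $\bar y_i>0$ satisfies $e_i\notin f(L_x)$. After splitting $G_m$ into $p$ parts and relabelling, we may assume that
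$$\lambda_p=0,\qquad e_p\notin f(L_x).$$
Choose linear coordinates $x=(y,h,w)\in\mathbb R^{p-1}\times\mathbb R\times\mathbb R^{j+1}$ in which $f(x)=(y,h)$. Then $L_x^\perp$ contains a vector $\mu=(\mu_y,1,0)$.

Because $\ker f\not\subset L_x$, some vector of $L_x^\perp$ has a nonzero $w$-coordinate. After another finite splitting, call this coordinate $w_0$ and write $w=(w_0,z)$. The map $\xi\mapsto(\xi_h,\xi_{w_0})$ sends $L_x^\perp$ onto $\mathbb R^2$. The vectors $\xi$ for which both $\xi+\mu$ and $\xi-\mu$ lie in the relative interior of $N_x$ form a nonempty open subset of $L_x^\perp$. Choose one with $(\xi_h,\xi_{w_0})\in\mathbb Q^2$.

Now split into countably many classes on which this rational pair is fixed and $x,\xi,\mu,1/\alpha$ are bounded. We may also arrange that each class is contained in the growth neighbourhood of every one of its points. On a class put
$$\psi=-\xi_hh-\xi_{w_0}w_0,\qquad\zeta=\xi_z.$$
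The inequalities $\langle\xi\pm\mu,\Delta x\rangle\le0$ give
$$\Delta\psi-\langle\zeta(x),\Delta z\rangle\ge|\Delta h|-C|\Delta y|.\tag{4.3}$$

Regard $\lambda=\lambda(x)$ as a unit vector in $\mathbb R^{p-1}$, and put $\omega=y-\lambda$. Let $Y$ be the projection of $S$ onto the $y$-coordinates. As $-\lambda$ is normal to $Y$ at $y$, the point $\omega$ lies on the boundary of the convex set $\operatorname{cl}Y+\mathbb B$. This gives the covering property with $d=p-2$.

Adding the growth inequalities at $x$ and $x'$ gives $-\langle\Delta\lambda,\Delta y\rangle\gtrsim|\Delta x|^m$. Since
$$|\Delta\omega|^2=|\Delta y|^2+|\Delta\lambda|^2-2\langle\Delta\lambda,\Delta y\rangle,$$
we obtain $|\Delta y|\le|\Delta\omega|$ and $|\Delta x|\lesssim|\Delta\omega|^{2/m}$. Together with (4.3), these prove the lemma. ∎

Fix a nonempty system with $j\ge1$. Rescaling $z$ and $\zeta$ inversely, we assume that $|\zeta|\le1/2$. For $x\in X$ and $v\in\mathbb R^j$, define
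$$\Psi_x(v)=\sup_{x'\in X}\big\{\psi(x')+\langle\zeta(x'),v-z(x')\rangle-C|\omega(x)-\omega(x')|\big\}.$$
These functions are convex and $\frac12$-Lipschitz, and $|\Psi_x-\Psi_{x'}|\le C|\Delta\omega|$. By (4.1), $\Psi_x(z(x))=\psi(x)$ and $\zeta(x)$ is a subgradient of $\Psi_x$ at $z(x)$.

For $\rho>0$, consider the approximate subdifferential
$$K(x,\rho)=\{\eta:\Psi_x(v)\ge\psi(x)+\langle\eta,v-z(x)\rangle-\rho\ \text{ for all }v\}.$$
Define a symmetric compact convex set and a seminorm by
$$W(x,\rho)=K(x,\rho)-K(x,\rho),\qquad\|v\|_{x,\rho}=\rho^{-1}\max_{w\in W(x,\rho)}\langle w,v\rangle.$$
Taking convex combinations with $\zeta(x)$ shows that
$$tW(x,\rho)\subset W(x,t\rho)\subset W(x,\rho)\subset\mathbb B\qquad(0<t\le1).\tag{4.4}$$
If $Q\subset X$ and $\operatorname{diam}\omega(Q)\le\rho$, the *$\rho$-cell of $Q$ with centre $x\in Q$* is
$$\{x'\in Q:\|z(x')-z(x)\|_{x,\rho}\le1/4\}.$$

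Cells play the part of the Macbeath regions used by Ewald, Larman and Rogers [6]. We count them by a volume in the dual space, an idea which appears in the work of Arya, Arya, da Fonseca and Mount [2] on polytope approximation. The extra ball $\sigma\mathbb B$ below allows the count to profit from (4.2).

LEMMA 4.4. *Let $Q\subset X$, $0<\rho'\le\rho$ and $\operatorname{diam}\omega(Q)\le\rho'$.*

(a) *If $x'$ lies in the $\rho$-cell with centre $x$, then $|\Delta h|\lesssim\rho$ and*
$$K(x',\rho)\subset\zeta(x)+C_1W(x,\rho),\qquad C_1=4+4C.$$

(b) *The values of $h$ on a $\rho$-cell can be covered by $O((\rho/\rho')^c)$ intervals of length $\rho'$, where $c=\min\{j/2,1\}$.*

(c) *Suppose that $\sigma>0$, that $\operatorname{diam}z(Q)\le C\rho'/\sigma$, and that*
$$\operatorname{vol}(W(x,\rho)+\sigma\mathbb B)\le V,\qquad\operatorname{vol}(W(x,\rho')+\sigma\mathbb B)\ge V'>0$$
*for all $x\in Q$. Then each $\rho$-cell is covered by $O(V/V')$ $\rho'$-cells.*

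*The implied constants depend only on $j$ and $C$.*

PROOF. (a) Put $g(v)=\Psi_x(z(x)+v)-\psi(x)-\langle\zeta(x),v\rangle\ge0$. The formula for the support function of an approximate subdifferential [17, Section 23] gives
$$\inf_{t>0}\frac{g(tv)+\rho}{t}=\max_{\eta\in K(x,\rho)}\langle\eta-\zeta(x),v\rangle\le\rho\|v\|_{x,\rho}.$$
If $\|v\|_{x,\rho}<1$, some $t$ makes the quotient smaller than $\rho$. Necessarily $t>1$, so $g(v)\le g(tv)/t<\rho$. In particular, (4.1) yields
$$|\Delta h|\le g(\Delta z)+2C\rho\le(1+2C)\rho.$$
If $\eta\in K(x',\rho)$ and $\|v\|_{x,\rho}\le1/2$, then
$$\langle\eta-\zeta(x),v\rangle\le g(\Delta z+v)-g(\Delta z)+(1+2C)\rho\le(2+2C)\rho.$$
Homogeneity and separation give the stated inclusion.

(b) For $j\ge2$ this follows from (a). For any $j$, adding (4.1) in the two orders gives
$$2|\Delta h|\le\langle\Delta\zeta,\Delta z\rangle+2C|\Delta\omega|.\tag{4.5}$$
Let $j=1$, and write $W(x,\rho)=[-w,w]$ for the centre $x$. If $w=0$, then $\zeta$ is constant on the cell by (a), and (4.5) suffices. Otherwise $\tau=wz+\rho\zeta/w$ varies by $O(\rho)$ on the cell, and $(\Delta\tau)^2\ge4\rho\,\Delta z\,\Delta\zeta$. Divide its range into $O(\sqrt{\rho/\rho'})$ intervals of length $\sqrt{\rho\rho'}$. By (4.5), $h$ varies by $O(\rho')$ on each resulting part.

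(c) Let $x$ be the centre of the given cell. Successively choose points $x_1,x_2,\dots$ in it, each outside the $\rho'$-cells centred at its predecessors. It is enough to bound the length of any finite sequence of this kind.

Write $z_k=z(x_k)$, $K_k=K(x_k,\rho')$, $W_k=W(x_k,\rho')$ and $\|\cdot\|_k=\|\cdot\|_{x_k,\rho'}$. John's ellipsoid theorem, applied in the affine hull of $K_k$, gives a point $q_k$ with $q_k+2\kappa W_k\subset K_k$, where $\kappa=1/(4j)$. Set
$$E_k=q_k+\kappa W_k+\sigma\mathbb B.$$
Each $E_k$ has volume at least $\kappa^jV'$. By (a), all of them lie in $\zeta(x)+C_1W(x,\rho)+\sigma\mathbb B$, whose volume is at most $C_1^jV$. It remains to show that they have bounded overlap.

If $E_k$ meets $E_l$, there are $\eta_k\in q_k+\kappa W_k$ and $\eta_l\in K_l$ with $|\eta_k-\eta_l|\le2\sigma$. For $w\in W_k$ we have $\eta_k+\kappa w\in K_k$. Adding the two approximate subgradient inequalities gives
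$$\langle\eta_k+\kappa w-\eta_l,\,z_l-z_k\rangle\le(2+2C)\rho'.$$
Since $\sigma|z_l-z_k|\le C\rho'$, it follows that $\|z_l-z_k\|_k\le C_2$, where $C_2=(2+4C)/\kappa$.

Now take a family of the sets $E_k$ with a common point. Let $Z$ be the convex hull of the differences of the corresponding points $z_k$. Each corresponding seminorm is at most $2C_2$ on $Z$. On the other hand, $\|z_l-z_k\|_k>1/4$ for $k<l$. In the norm with unit ball $Z$, on the span of $Z$, all mutual distances therefore lie between $1/(8C_2)$ and $1$. Comparing volumes shows that the family has at most $(1+16C_2)^j$ members. ∎

The shape of a cell may change with its scale. The next lemma supplies arbitrarily small favourable scales at each point.

LEMMA 4.5. *Let $0<\delta<1$. Let $b_1,\dots,b_j$ be nondecreasing $1$-Lipschitz functions on $[0,\infty)$ which vanish at $0$, and put*
$$I(r)=\sum_{i=1}^j\int_0^r b_i'(t)\,\mathbf 1_{\{t-b_i(t)>\delta r\}}\,dt.$$
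*Then $\liminf_{r\to\infty}I(r)/r\le j(1-\sqrt\delta)^2$.*

PROOF. Put $v_i(t)=b_i(t)/t\in[0,1]$ and $g(v)=\max\{0,1-\delta/(1-v)\}$, with $g(1)=0$. Then $0\le g\le1$ and $\max_{[0,1]}vg(v)=(1-\sqrt\delta)^2$. Fubini's theorem and the identity $b_i'=v_i+tv_i'$ give
$$\begin{aligned}\int_1^R\frac{I(r)}{r^2}\,dr&\le j+\sum_i\int_1^R\frac{b_i'\,g(v_i)}{t}\,dt\\&=j+\sum_i\int_1^R\frac{v_i\,g(v_i)}{t}\,dt+\sum_i\int_{v_i(1)}^{v_i(R)}g(v)\,dv\\&\le2j+j(1-\sqrt\delta)^2\log R.\end{aligned}$$
Divide by $\log R$ and let $R\to\infty$. ∎

PROPOSITION 4.6. *Every $(d,j,\beta)$-system with $j\ge0$ and $0<\beta\le1$ satisfies*
$$\dim_H\{(\omega(x),h(x)):x\in X\}\le d+\Phi(j,\beta).$$

PROOF. If $j=0$ or $\beta=1$, then (4.2) and (4.5) make $h$ a Lipschitz function of $\omega$. We may thus assume that $j\ge1$ and $\beta<1$.

For a symmetric compact convex set $W\subset\mathbb R^j$, let $s_i(W)$ be the largest radius of an $i$-dimensional Euclidean ball centred at $0$ and contained in $W$. For an ellipsoid these numbers are its semi-axes. By John's theorem,
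$$\operatorname{vol}(W+\sigma\mathbb B)\asymp\prod_{i=1}^j\max\{s_i(W),\sigma\},\tag{4.6}$$
with constants depending only on $j$. Associate with each $x\in X$ the functions
$$b_i(t)=-\log\max\{s_i(W(x,e^{-t})),e^{-t}\}.$$
By (4.4), they satisfy the hypotheses of Lemma 4.5.

Fix $\theta\in(\beta,1]$ and put $\delta_0=\beta/\theta$. Choose $0<\delta<\delta_0$, a positive integer $M$ with $\delta_0-1/M>\delta$, and $\gamma>j(1-\sqrt\delta)^2$. Let $X_k$ be the set of points whose function $I$ satisfies $I(r)\le\gamma r$ for some $r\in[k,k+1]$. By Lemma 4.5, every point belongs to infinitely many of the sets $X_k$.

For large $k$, put $\varepsilon=e^{-k/\theta}$ and $t_l=lk/M$, $0\le l\le M$. Split $X_k$ into $O(k^{jM}\varepsilon^{-d})$ sets $Q$ such that $\operatorname{diam}\omega(Q)\le\varepsilon$ and the integer parts of all the numbers $b_i(t_l)$ are constant on $Q$. By (4.2),
$$\operatorname{diam}z(Q)\le Ce^{-\delta_0k}.$$
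Since $\|v\|_{x,1}\le|v|$, the set $Q$ is covered by $O(1)$ cells of scale $1$.

For $l=1,\dots,M$, apply Lemma 4.4 (c) with
$$\rho=e^{-t_{l-1}},\qquad\rho'=e^{-t_l},\qquad\sigma=e^{\delta_0k-t_l}.$$
Use the functions $b_i$ of any one point of $Q$. By (4.6) and the inequality $\sigma\ge\rho'$, the $l$th step multiplies the number of cells by $O(\exp\sum_iA_{il})$, where
$$A_{il}=\min\{b_i(t_l),\,t_l-\delta_0k\}-\min\{b_i(t_{l-1}),\,t_l-\delta_0k\}.$$
We always have $A_{il}\le b_i(t_l)-b_i(t_{l-1})$. Moreover, $A_{il}=0$ unless $b_i(t_{l-1})<t_l-\delta_0k$. In the latter case, every $t\ge t_{l-1}$ satisfies
$$t-b_i(t)\ge t_{l-1}-b_i(t_{l-1})>(\delta_0-1/M)k\ge\delta(k+1).$$
With $r$ as in the definition of $X_k$, we conclude that $\sum_{i,l}A_{il}\le I(r)\le\gamma(k+1)$.

As $M$ is fixed, $Q$ is covered by $O(e^{\gamma k})=O(\varepsilon^{-\theta\gamma})$ cells of scale $e^{-k}=\varepsilon^\theta$. Lemma 4.4 (b) now covers $(\omega,h)(X_k)$ by
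$$O\big(k^{jM}\varepsilon^{-d-\theta\gamma-c(1-\theta)}\big)$$
sets of diameter $O(\varepsilon)$. For every $k_0$, the covers with $k\ge k_0$ together cover $(\omega,h)(X)$. If $s>d+\theta\gamma+c(1-\theta)$, the sum of the $s$th powers of their diameters tends to zero as $k_0\to\infty$. Letting $\delta\uparrow\delta_0$ and $\gamma\downarrow j(1-\sqrt{\delta_0})^2$, we obtain
$$\dim_H(\omega,h)(X)\le d+j(\sqrt\theta-\sqrt\beta)^2+c(1-\theta).$$

Finally, take $\theta=\beta/(1-a)^2\in(\beta,1]$, with $a$ as in (1.1). Either $\theta=1$ or $c=ja$. In both cases the last two terms add up to $ja^2\theta+ja(1-\theta)=\Phi(j,\beta)$. ∎

THEOREM 4.7. *Let $n>p\ge3$ and $m\ge2$. If $S\subset\mathbb R^n$ is closed and convex and $f$ is linear, then*
$$\dim_Hf(G_m)\le p-2+\Phi(n-p-1,2/m).$$
*For every such $n,p,m$, equality holds for some linear objective on a compact convex set.*

PROOF. If $f$ is surjective, apply Lemma 4.3 and Proposition 4.6. Suppose that $f$ is not surjective and $G\ne\emptyset$. By Lemma 2.2, the range of $f$ contains a nonzero vector of $D$. All efficient values then lie on the boundary of the convex set $f(S)$ relative to that range. This boundary has dimension at most $p-2$.

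If $n\ge p+2$ and $m>2$, equality follows from (3.1) and (3.2) with $\beta=2/m$. In the other cases the bound is $p-2$. It is attained by Example 3.3, with any additional variables fixed at zero. ∎

REMARK 4.8. For $j=n-p-1\ge1$, the excess over $p-2$ is as follows.

| Variables | Order of growth | $\Phi(j,2/m)$ |
|---|---|---|
| $j=1$ | $2\le m\le8$ | $(1-\sqrt{2/m})^2$ |
| $j=1$ | $m\ge8$ | $1/2-2/m$ |
| $j\ge2$ | $2\le m\le2j^2/(j-1)^2$ | $j(1-\sqrt{2/m})^2$ |
| $j\ge2$ | $m\ge2j^2/(j-1)^2$ | $1-2j/(m(j-1))$ |

For $n=5$, $p=3$ and $m=4$, the largest dimension is $5/2-\sqrt2$.

We close with strict efficiency as defined in [12] and [13, Definition 4.7]. A point $x$ is a strict local Pareto minimum of order $m$ if, for some $\alpha>0$,
$$\operatorname{dist}(f(x),f(x')+D)\ge\alpha|x'-x|^m$$
for all feasible $x'$ near $x$. Let $G^m$ be the set of such points in $G$.

COROLLARY 4.9. *Let $n>p\ge3$, $j=n-p-1$ and $m\ge2$. The supremum of $\dim_Hf(G^m)$ over linear objectives and closed convex feasible sets lies between $p-2+\Phi(j,2/m)$ and $p-2+\Phi(j,1/m)$.*

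PROOF. For a unit vector $\lambda\in D$, the distance above is at least $\langle\lambda,f(x')-f(x)\rangle$. Hence $G_m\subset G^m$, which gives the lower bound.

For the upper bound we may assume, as in Theorem 4.7, that $f$ is surjective. By separation, each $x\in G^m$ minimises $\langle\lambda,f\rangle$ for some unit vector $\lambda\in D$. The construction in Lemma 4.3 then still gives (4.1), the covering property and $|\Delta y|\le|\Delta\omega|$. Choose the classes so that the strictness inequality holds uniformly between their points. Order two points of a class so that $h(x')\le h(x)$. Then $(y(x'),h(x))\in f(x')+D$, whence $|\Delta y|\gtrsim|\Delta x|^m$. Thus (4.2) holds with $\beta=1/m$, and Proposition 4.6 applies. ∎

## 5. Conclusions

The failure of the converse of [13, Proposition 4.10] can be much larger than a single point. With $p\ge3$ linear objectives on a compact convex set, $p+3$ variables already allow exceptional values of dimension $p-1$, the most that a Pareto front can have. With $p+2$ variables the exact limit is $p-3/2$. Differentiable convex objectives produce no larger dimensions than linear ones.

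For linear objectives, quadratic growth of a weighted sum restores the bound $p-2$. No higher order does so once $p\ge3$ and $n\ge p+2$. Theorem 4.7 gives the exact loss, and its bound tends to $p-1-2/m$ as $n\to\infty$.

Two questions are not settled here. One is the exact value within the interval of Corollary 4.9. The other is whether Theorem 4.7 holds for nonlinear differentiable convex objectives.
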